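\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newcommand{\ind}{\perp\!\!\!\!\perp}
\newcommand{\pa}{\mathrm{pa}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\title{A Short Proof of the Consistency of the CITS Algorithm\\ for Inferring Causality from Time Series Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovering a causal graph from one observed time series is a basic task in neuroscience and other fields. Biswas, Sripada and Mukherjee proposed the CITS algorithm for this task. They proved it consistent for stationary Markovian structural causal models without concurrent effects, by verifying an oracle algorithm and then showing that, with high probability, every statistical test agrees with the oracle. We give a direct proof that needs neither step. CITS keeps an edge exactly when the smallest of its test statistics exceeds the threshold, and this minimum converges to a limit that is positive for true edges and zero for the others. The argument uses no theorem on graphical models. It also determines, apart from one boundary value, all fixed thresholds for which the estimated DAG is consistent.
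\end{abstract}

\section{Introduction}
Which components of a time series drive which others is a question that arises in neuroscience, climate science and economics. In neural recordings, for example, one seeks the directed graph that has an edge $u\to v$ when the activity of neuron $u$ influences the later activity of neuron $v$. Non-parametric methods estimate this graph by testing conditional independence. Section \ref{sec:review} reviews how such methods are proved consistent.

The Causal Inference in Time Series (CITS) algorithm of Biswas, Sripada and Mukherjee \cite{BSM} is one such method. Their main result \cite[Theorem 4.1]{BSM} says that it recovers the true graph with probability tending to one, given any consistent estimator of a measure of conditional dependence. The proof follows the pattern established for the PC algorithm \cite{KB,BM}: an oracle version is shown to be correct, and the sample version is shown to make the same decision as the oracle at every test. This pattern suits PC, where each deletion changes the conditioning sets that are tried afterwards.

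In CITS, the conditioning sets available to an edge do not depend on earlier deletions. Its output therefore has a closed form: it thresholds a minimum over conditioning sets, like the rule of Anandkumar, Tan and Willsky \cite{ATW} for undirected graphs. In this paper we use that observation to reduce the theorem to the continuity of the minimum and one elementary lemma. The complete argument is in Appendices \ref{app:lemma} and \ref{app:main}. The corollary and the two examples describe the scope of the theorem and play no part in its proof.

\section{Results}
\subsection{The structural causal model}\label{sec:model}
As in \cite{BSM}, let $\mathbf X_t=(X_{1,t},\dots,X_{p,t})$, $t\in\mathbb Z$, be a strictly stationary Markovian process of order $\tau$ that satisfies a time-invariant structural causal model (SCM)
\begin{equation}\label{eq:scm}
X_{v,t}=f_v(X_{\pa(v,t)},\epsilon_{v,t}),\qquad
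\pa(v,t)\subseteq\{1,\dots,p\}\times\{t-\tau,\dots,t-1\},
\end{equation}
with jointly independent noises. Here $X_S=(X_x)_{x\in S}$. The unrolled directed acyclic graph (DAG) $G$ has an edge into each vertex $(v,t)$ from each member of $\pa(v,t)$, so every edge points strictly forward in time. The \emph{Rolled Graph} $G_R$ has vertices $1,\dots,p$, and has an edge $u\to v$ when $G$ has an edge $(u,s)\to(v,t)$ for some $s,t$.

Put $T=2\tau+1$ and let $W=\{1,\dots,p\}\times\{1,\dots,T\}$ be the \emph{window}. The \emph{candidate edges} are the $p^2\tau$ pairs in
\[
C=\bigl\{\bigl((u,s),(v,T)\bigr): 1\le u,v\le p,\ \tau+1\le s\le 2\tau\bigr\}.
\]
Let $E\subseteq C$ consist of the candidates that are edges of $G$. By time invariance, $E$ determines $G$, and hence $G_R$.

An interior vertex of a path is a \emph{collider} if both of its edges on the path point into it. A set $S$ \emph{blocks} the path if it contains an interior non-collider, or if some collider is outside $S$ and has no descendant in $S$. It \emph{d-separates} two vertices if it blocks every path between them. Faithfulness gives, for distinct vertices $x,y$ and a finite set $S$ containing neither,
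\begin{equation}\label{eq:F}
X_x\ind X_y\mid X_S\quad\Longrightarrow\quad S\text{ d-separates }x\text{ and }y.
\end{equation}
There are two customary ways to complete the meaning of ``a faithful SCM''. We allow either one.
\begin{itemize}
\item[(A)] The noises are exogenous: $\epsilon_{v,t}$ is independent of $(\mathbf X_s)_{s<t}$.
\item[(B)] Faithfulness is an equivalence: the converse of \eqref{eq:F} also holds.
\end{itemize}
This does not narrow the setting of \cite{BSM}. That paper describes faithfulness as the equivalence (B) in its Section 2.2, and uses the converse of \eqref{eq:F}, as a property of the SCM, in its Appendix A.1. If both conventions are dropped, the theorem is false (Appendix \ref{app:example}).

\subsection{The model property behind the algorithm}
Let $\mu$ be a \emph{measure of conditional dependence}. That is, for $e=(x,y)\in C$ and $S\subseteq W\setminus\{x,y\}$, the number $\mu(e\mid S)=\mu(X_x,X_y\mid X_S)$ is zero exactly when $X_x\ind X_y\mid X_S$.

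\begin{definition}
The \emph{strength} of a candidate $e=(x,y)$ is
\begin{equation}\label{eq:m}
m(e)=\min_{S\subseteq W\setminus\{x,y\}}|\mu(e\mid S)|.
\end{equation}
\end{definition}

The model enters the argument only through the next lemma, which is proved from the definitions in Appendix \ref{app:lemma}.

\begin{lemma}\label{lem}
A candidate $e$ belongs to $E$ if and only if $m(e)>0$.
\end{lemma}

\subsection{Inference from data: CITS in closed form}\label{sec:alg}
\subsubsection{Oracle version}
CITS starts with all the edges in $C$. For each $e=(x,y)$ it runs through the sets $S\subseteq W\setminus\{x,y\}$, and deletes $e$ as soon as it finds one with $X_x\ind X_y\mid X_S$. It returns the DAG determined by the surviving edges, together with its Rolled Graph. The survivors are the candidates with $m(e)>0$, so Lemma \ref{lem} contains the oracle guarantee \cite[Theorem 2.1]{BSM}. We make no further use of this version.

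\subsubsection{Sample version}
Given $\mathbf X_1,\dots,\mathbf X_n$, CITS cuts the series into $\lfloor n/T\rfloor$ consecutive windows and computes estimates $\hat\mu_n(e\mid S)$ from them. It performs the same search, declaring independence when $|\hat\mu_n(e\mid S)|\le\gamma$. An edge survives exactly when no $S$ satisfies this inequality. Thus, whatever the order of the search, the surviving set is
\begin{equation}\label{eq:closed}
\hat E_n=\{e\in C:\hat m_n(e)>\gamma\},\qquad
\hat m_n(e)=\min_{S\subseteq W\setminus\{x,y\}}|\hat\mu_n(e\mid S)|.
\end{equation}
The outputs $\hat G_n$ and $\hat G_{n,R}$ are obtained from $\hat E_n$ as $G$ and $G_R$ are obtained from $E$.

\subsection{Comparative study of the proofs}\label{sec:compare}
The table shows what becomes of each step of the original proof.
\begin{center}
\begin{tabular}{p{0.50\textwidth}p{0.40\textwidth}}
\toprule
Proof in \cite{BSM} & Present proof\\
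\midrule
Cited theorem that non-adjacent vertices are d-separated by the union of their parent sets & Only the parents of the later vertex are used, and they are checked directly\\[3pt]
Cited theorem that an SCM has the directed Markov property & Not needed\\[3pt]
Verification of the oracle algorithm, and agreement of the sample run with it & The identity \eqref{eq:closed}\\[3pt]
Type I and Type II error bounds for all tests & Continuity of the minimum\\
\bottomrule
\end{tabular}
\end{center}

The shorter proof also covers more thresholds. The proof in \cite{BSM} takes $\gamma=c/2$, where $c$ is the smallest nonzero value of $|\mu|$ among all tests. Theorem \ref{thm} allows every positive $\gamma$ below
\begin{equation}\label{eq:gstar}
\gamma_*=\min_{e\in E}m(e)\qquad(\gamma_*=\infty\text{ if }E=\emptyset),
\end{equation}
and $\gamma_*\ge c$.

The gap can be exponential in $\tau$. Let $p=1$ and let $X_t=aX_{t-1}+\epsilon_t$ be stationary, with $0<a<1$ and standard normal noise. This process satisfies (A). It satisfies \eqref{eq:F} as well: within any finite time interval, a maximal run of unconditioned variables has a positive definite tridiagonal conditional precision matrix with off-diagonal entries $-a$, and the inverse of such a matrix has positive entries. Run CITS with maximal lag $\tau$, taking $\mu$ to be the partial correlation. The only true candidate is $e=(T-1,T)$, and
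\[
\mu(e\mid S)=\frac{a\sigma_S}{\sqrt{1+a^2\sigma_S^2}},\qquad
\sigma_S^2=\operatorname{Var}(X_{T-1}\mid X_S)\ge1,
\]
with $\sigma_S=1$ when $T-2\in S$. Hence $\gamma_*=a/\sqrt{1+a^2}$ for every $\tau$. The candidate of lag $\tau$ has correlation $a^\tau$, so $c\le a^\tau$. For $a^\tau<\gamma<\gamma_*$, the unconditional test of that candidate is wrong with probability tending to one, and yet CITS is consistent. An argument that requires all tests to be correct cannot reach these thresholds.

\section{Discussion}
CITS succeeds as soon as each false candidate has one small statistic and each true candidate has none. The remaining tests of a false candidate are irrelevant, and taking a minimum removes them from the analysis.

The closed form also gives a deterministic guarantee. Let $\Delta_n=\max_{e,S}|\hat\mu_n(e\mid S)-\mu(e\mid S)|$. Then $|\hat m_n(e)-m(e)|\le\Delta_n$ for all $e$, so $\hat G_n=G$ whenever $\Delta_n\le\gamma<\gamma_*-\Delta_n$. In particular, $\gamma_*$ need not be known if a rate for $\Delta_n$ is available: any positive thresholds $\gamma_n\to0$ with $\Delta_n/\gamma_n\to0$ in probability give consistency.

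Consistency of $\hat\mu_n$ is a hypothesis of the main theorem, here as in \cite{BSM}. Corollary \ref{cor} verifies it for Gaussian partial correlations. The theorem applies equally to the Hilbert--Schmidt statistic whenever that statistic is consistent. This is a separate question, which \cite{BSM} refers to \cite{BM} and which we do not revisit.

\section{Methods}
\subsection{Consistency of constraint-based methods -- Review}\label{sec:review}
The characterization of adjacency by the absence of a separating set is classical, and underlies the SGS and PC algorithms \cite{SGS}. Lemma \ref{lem} is a time-ordered instance of it. The consequence of \eqref{eq:F} that we use is the adjacency faithfulness of Ramsey, Spirtes and Zhang \cite{RSZ}. Runge \cite{Runge} proves oracle guarantees for time series under that condition. Bang, Witte, Foraita and Didelez \cite{Bang}, among others, use the parents of one endpoint as the separating set.

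For sample guarantees, Kalisch and B\"uhlmann \cite{KB} bound the probability that any test of PC errs. Biswas and Mukherjee \cite{BM} carry this argument to dependent data, and \cite{BSM} applies it to CITS. An expanded account of CITS \cite{BSMA} also admits concurrent effects, which are not considered here. Its proofs are in a supplement that we have not examined, so the comparison in Section \ref{sec:compare} is with \cite{BSM}.

The minimum over conditioning sets is also an established idea. It is the minimum association of Tsamardinos, Brown and Aliferis \cite{TBA}. The closest precedent for our argument is \cite{ATW}, which thresholds the minimum conditional covariance in a Gaussian graphical model, bounds it separately for edges and non-edges, and then applies concentration inequalities for independent samples. Lower bounds on quantities like $\gamma_*$ appear in the strong faithfulness conditions of \cite{URBY,SS}. Robinson and Lall \cite{RL} also analyse a skeleton search without requiring all tests to be correct. The contribution here is to identify CITS with a rule of the kind in \cite{ATW}, and to obtain from this a complete proof for an arbitrary dependence measure and an arbitrary consistent estimator.

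\subsection{Mathematical guarantee}
\begin{theorem}\label{thm}
Let $\{\mathbf X_t\}$ follow a faithful SCM without concurrent effects, as in Section \ref{sec:model}. Let $\mu$ be a measure of conditional dependence, and suppose that $\hat\mu_n(e\mid S)\to\mu(e\mid S)$ in probability for each $e$ and $S$. Then $\gamma_*>0$, and for every fixed $\gamma\in(0,\gamma_*)$ the outputs of sample CITS satisfy
\[
P(\hat G_n=G)\to1\qquad\text{and}\qquad P(\hat G_{n,R}=G_R)\to1\qquad\text{as }n\to\infty.
\]
For every fixed $\gamma>\gamma_*$, we have $P(\hat G_n=G)\to0$.
\end{theorem}

The proof is in Appendix \ref{app:main}. The theorem contains \cite[Theorem 4.1]{BSM}, which asserts the two displayed limits for some fixed $\gamma>0$. The last assertion shows that ``some'' cannot be replaced there by ``every''.

\begin{corollary}\label{cor}
Let $\{\mathbf X_t\}$ be as in Section \ref{sec:model} and Gaussian, with $\operatorname{Cov}(X_W)$ nonsingular. Suppose that each bivariate process $\{(X_{u,t},X_{v,t})\}_t$ is $\alpha$-mixing or $\rho$-mixing. Then the conclusions of Theorem \ref{thm} hold for the sample partial correlation and for its Fisher transform.
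\end{corollary}

The mixing rates in Assumptions 1 and $1^*$ of \cite{BSM} are therefore unnecessary in the Gaussian case. The proof is in Appendix \ref{app:cor}.

\appendix
\section{Proofs of the Results}
\subsection{Proof of Lemma \ref{lem}}\label{app:lemma}
Let $e=(x,y)$ with $y=(v,T)$. If $e\in E$, the path consisting of this edge has no interior vertex and cannot be blocked. By \eqref{eq:F}, each of the finitely many terms in \eqref{eq:m} is positive, so $m(e)>0$.

If $e\notin E$, then $S=\pa(y)$ is one of the sets in \eqref{eq:m}, and it suffices to show that $X_x\ind X_y\mid X_S$. Either convention gives this.

\emph{Under} (A), we have $X_y=f_v(X_S,\epsilon_y)$ with $\epsilon_y$ independent of $(X_x,X_S)$. So the conditional law of $X_y$ given $(X_x,X_S)$ depends on $X_S$ alone.

\emph{Under} (B), we check that $S$ blocks each path from $y$ to $x$. If the path visits a time after $T$, a latest vertex on it is a collider, and this vertex and its descendants are too late to lie in $S$. Otherwise the vertex next to $y$ is a parent of $y$, hence is not $x$, and is an interior non-collider in $S$. \qed

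\subsection{Proof of Theorem \ref{thm}}\label{app:main}
The minimum of finitely many absolute values is a continuous function, so $\hat m_n(e)\to m(e)$ in probability for each $e\in C$. By Lemma \ref{lem}, this limit is at least $\gamma_*>0$ for $e\in E$ and is $0$ for $e\notin E$. If $0<\gamma<\gamma_*$, the rule \eqref{eq:closed} therefore classifies each of the finitely many candidates correctly with probability tending to one. Hence $P(\hat E_n=E)\to1$, and on this event $\hat G_n=G$ and $\hat G_{n,R}=G_R$. If $\gamma>\gamma_*$, a true edge of strength $\gamma_*$ is deleted with probability tending to one. \qed

\subsection{Proof of Corollary \ref{cor}}\label{app:cor}
A stationary $\rho$-mixing sequence is $\alpha$-mixing, and a stationary $\alpha$-mixing sequence is ergodic \cite{Bradley}. For $x,y\in W$, the copies of $(X_x,X_y)$ in successive windows form a stationary $\alpha$-mixing sequence. By Birkhoff's ergodic theorem, their sample first and second moments converge almost surely to the population moments. So the sample covariance matrix of the windows converges to $\operatorname{Cov}(X_W)$. On positive definite matrices, partial correlations are continuous and lie in $(-1,1)$. For Gaussian vectors they vanish exactly under conditional independence \cite[Proposition 5.2]{Lauritzen}. The Fisher transform is continuous on $(-1,1)$ and vanishes only at $0$. Theorem \ref{thm} thus applies to both statistics. \qed

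\section{Why One of the Two Conventions Is Needed}\label{app:example}
We construct a stationary Markovian process that satisfies \eqref{eq:scm} with jointly independent noises, and satisfies \eqref{eq:F}, but for which even the oracle version of CITS fails.

Let $U_t=2U_{t-1}+\epsilon_t \bmod 1$ be the stationary Markov chain with uniform marginals on $[0,1)$, where each $\epsilon_t$ is standard normal and independent of the past. Put $B_t=\lfloor2U_{t-1}\rfloor$ and $V_t=B_t+N_t$, where the $N_t$ are independent standard normal variables, independent of everything else. Then $(U_t,V_t)$ is stationary and Markovian of order $1$.

\emph{The SCM.} A uniform $U_{t-1}$ splits into the bit $B_t$ and the independent uniform variable $2U_{t-1}\bmod1$. Adding $\epsilon_t$ modulo $1$ leaves the latter uniform and independent of $(B_t,\epsilon_t)$. By induction from any starting time $s$, the variables $B_s,\epsilon_s,\dots,B_t,\epsilon_t,U_t$ are independent. So the variables $\epsilon_t$ and $\epsilon'_t:=V_t$, $t\in\mathbb Z$, are jointly independent. The recursion for $U_t$ and the equation $V_t=\epsilon'_t$ thus form an SCM \eqref{eq:scm} whose only edges are $U_{t-1}\to U_t$.

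\emph{Condition \eqref{eq:F}.} Let $\varphi$ be the standard normal density and $q(u)=\sum_{j\in\mathbb Z}\varphi(u+j)$. On a finite time interval, including the initial value of $U$, the joint density is
\begin{equation}\label{eq:density}
\prod_t q(u_t-2u_{t-1})\,\varphi(v_t-\lfloor2u_{t-1}\rfloor).
\end{equation}
The only pairs that a finite set $S$ fails to d-separate are $U_s,U_t$ with $s<t$ and no intermediate $U_r$ in $S$. By \eqref{eq:density}, their conditional density has the form $a(u_s)k(u_s,u_t)b(u_t)$ with $a,b>0$. Here $k$ is the kernel of the operator $QM_{s+1}Q\cdots M_{t-1}Q$ on $L^2[0,1)$, where $Qg(u)=\int_0^1q(w-2u)g(w)\,dw$ and each $M_r$ multiplies by a bounded positive function. The operator $Q$ is injective, because it sends $e^{2\pi iju}$ to $e^{-2\pi^2j^2}e^{4\pi iju}$ for every $j\in\mathbb Z$. The product is then injective and cannot have rank one. Hence the conditional density does not factorize, which proves \eqref{eq:F}.

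\emph{Failure of CITS.} Given any finite set of other variables, \eqref{eq:density} shows that $(U_{t-1},V_t)$ has a conditional density $h(u)\varphi(v-\lfloor2u\rfloor)$ with $h>0$. This does not factorize either, so the oracle keeps the false edge $U_{t-1}\to V_t$. For the sample version, let $\mu$ be the indicator of conditional dependence and let $\hat\mu_n=\mu$. Every $\gamma<1$ keeps the false edge, and every $\gamma\ge1$ deletes the true one.

\end{document}
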